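# The Limit of Degree-based Sparsification: Tight Sample Complexity of One-Shot Edge Sampling on Simple Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

DSpar accelerates Graph Neural Networks (GNNs) by sampling edges once, with probabilities computed from node degrees. For a graph with $n$ nodes and normalized spectral gap $\alpha$, its analysis gives a $(1\pm\epsilon)$ spectral approximation from $O(n\log n/(\alpha^2\epsilon^2))$ samples. Standard matrix concentration improves $\alpha^2$ to $\alpha$. We determine how much further degree information can go. We allow any sampler that selects all its edges at once from degree statistics of any order, with arbitrary correlations and arbitrary post-processing of the selected edges. On simple unweighted graphs, the optimal number of samples is

$$\Theta\Big(\frac{n}{\epsilon^2}+\frac{n}{\epsilon}\sqrt{\frac{\log n}{\alpha}}\Big).$$

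The lower bound requires $\epsilon$ and $\alpha$ to be below absolute constants and this expression to be at most $n^{3/2}$. The upper bound holds for all $\epsilon,\alpha\in(0,1]$, and it is attained by a linear-time algorithm that outputs a reweighted subgraph. For fixed small $\epsilon$ and $\alpha$, the answer is therefore $n\sqrt{\log n}$. This is below the $n\log n$ samples needed by independent sampling, even with exact effective resistances.

## 1 Introduction

The cost of neighborhood aggregation in a GNN grows with the number of edges. It is therefore attractive to replace the input by a sparse weighted graph with nearly the same Laplacian. Existing methods fall into two groups. **The first group examines the global structure.** It includes effective-resistance sampling, which uses $O(n\log n/\epsilon^2)$ edges (Spielman & Srivastava, 2011), and constructions with $O(n/\epsilon^2)$ edges (Batson et al., 2012). **The second group uses only local statistics.** It includes DSpar (Anonymous), which draws the edge $uv$ with probability proportional to $1/d_u+1/d_v$.

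The second group is much cheaper, but its guarantees carry a factor $\log n$ and a power of $1/\alpha$. Better scores, correlated choices or better weights might remove either factor. This leads to our question:

***How many edges must a sampler take if it chooses them once, from degree information alone?***

We answer it up to a constant factor, for simple unweighted graphs. The lower bounds below assume that $\epsilon$ and $\alpha$ are below absolute constants and that the stated bound is at most $n^{3/2}$.

- **DSpar's template needs $\Omega(n\log n/(\alpha\epsilon^2))$ draws**, whichever function of the two endpoint degrees it uses (Theorem 1). Hence DSpar's score is worst-case optimal within that template.
- **Every one-shot degree-based sampler needs $\Omega(n/\epsilon^2+(n/\epsilon)\sqrt{\log n/\alpha})$ samples** (Theorem 2). This covers scores computed by featureless message-passing networks of any depth.
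- **The second bound is attained** (Theorem 3). When $\alpha\gg\epsilon^2/\log n$, our sample size is asymptotically smaller than the $n\log n/\epsilon^2$ bound for exact effective resistances.

## 2 Preliminary Analysis

Input graphs are simple and unweighted, with at least two nodes and no isolated node. We write $A$ for the adjacency matrix, $D$ for the degree matrix, $L=D-A$ and $\mathcal L=D^{-1/2}LD^{-1/2}$. The *gap* is the smallest nonzero eigenvalue of $\mathcal L$. The letters $c,C$ denote positive absolute constants.

Equation (4) of the DSpar paper asks for an output $L'$ with

$$(1-\epsilon)L\preceq L'\preceq(1+\epsilon)L. \tag{1}$$

We also use the weaker requirement

$$|x^\top(L'-L)x|\le\epsilon\,(x^\top Lx+\alpha\,x^\top Dx)\quad\text{for all }x. \tag{2}$$

Suppose the gap is at least $\alpha$ and $L'$ is the Laplacian of a reweighted subgraph. Then (2) implies (1) with error $2\epsilon$. Indeed, subtracting the degree-weighted mean of $x$ on each component changes neither Laplacian form, and it ensures $\alpha x^\top Dx\le x^\top Lx$.

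A *port* $(u,i)$ is the $i$-th slot in the adjacency list of $u$. The lists are in arbitrary order. *Reading* a port returns the neighbor $v$ and the slot that $u$ occupies in the list of $v$.

Color refinement starts from a constant coloring $\chi_0$, and sets $\chi_{t+1}(u)$ to be the pair consisting of $\chi_t(u)$ and the multiset of the neighbors' colors. The *degree data* list all ports and give, for each port and every $t$, the colors $\chi_t$ of its two ends. These data determine degrees, neighbors' degrees, and the output of any deterministic message-passing network with constant input features (Xu et al., 2019).

**Definition 1.** A *one-shot degree-based sampler* receives $\epsilon$, $\alpha$ and the degree data. It selects a random set of ports with any joint distribution, reads them, and then outputs any symmetric matrix $L'$. Its *cost* is the expected number of ports read.

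DSpar is an example, since each of its draws reads a uniform port of a uniform node. Throughout, we put

$$K=\Big\lceil \frac1{\epsilon^2}+\frac1\epsilon\sqrt{\frac{\log n}{\alpha}}\Big\rceil .$$

## 3 Optimal Degree-based Sparsification

### 3.1 Improving the score alone

The template of DSpar makes $Q$ independent draws from a distribution $\{p_e\}$. Each draw of $e$ adds $1/(Qp_e)$ to its weight.

For $p_e=(1/d_u+1/d_v)/n$, the resistance bound $R_e\le\alpha^{-1}(1/d_u+1/d_v)$ of Lovász (1993) gives $R_e/p_e\le n/\alpha$. The standard matrix Chernoff argument then shows that $O(n\log n/(\alpha\epsilon^2))$ draws suffice. No other function of the endpoint degrees does better.

**Theorem 1** (Proof in Appendix B.3)**.** *There are absolute constants $c,\epsilon_0,\alpha_0>0$ with the following property. Let $n$ be sufficiently large, $\epsilon\le\epsilon_0$, $\alpha\le\alpha_0$ and $\log n/(\alpha\epsilon^2)\le\sqrt n$. There is a connected graph with at most $n$ nodes and gap at least $\alpha$ on which the following holds. If the probabilities $p_e>0$ depend only on the endpoint degrees and $Q\le cn\log n/(\alpha\epsilon^2)$, then the template violates (1) with probability at least $2/3$.*

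### 3.2 A lower bound for every one-shot sampler

Theorem 1 leaves room for richer statistics, dependent draws and different weights. The next theorem limits all three together.

**Theorem 2** (Proof in Appendix B.4)**.** *There are absolute constants $c,\epsilon_0,\alpha_0>0$ with the following property. Let $n$ be sufficiently large, $\epsilon\le\epsilon_0$, $\alpha\le\alpha_0$ and $K\le\sqrt n$. Suppose a one-shot degree-based sampler satisfies (2) with probability at least $2/3$ on every connected regular graph with at most $n$ nodes and gap at least $\alpha$. Then its cost on one of these graphs is at least $cnK$. In particular, the same holds for (1).*

The hard graphs have degree $d$ and consist of many dense clusters, each with about $\alpha d^2$ outgoing edges. Finding the one cluster boundary that is larger by a factor $1+\Theta(\epsilon)$ takes about $\log n/\epsilon^2$ observations per boundary. When $\alpha d^2\approx\log n/\epsilon^2$, this is a constant fraction of the boundary. Degree data cannot tell boundary edges from the others, so the sampler must read a constant fraction of the whole graph.

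### 3.3 Attaining the lower bound

Independent draws leave isolated nodes in the complete graph unless $Q=\Omega(n\log n)$. To get below this, we let each node repair its own sampled degree. A node with too many sampled edges scales them down. A node with too few uses a reserve sample of fixed size, drawn in advance.

We treat an edge $uv$ as two arcs, $(u,v)$ and $(v,u)$. Write $z_+=\max\{z,0\}$.

**Algorithm 1:** Degree-based sampling with repair

**Input:** a graph on $n$ nodes and $\epsilon,\alpha\in(0,1]$.
**Output:** the Laplacian $L'$ of a reweighted subgraph.

1. **Scores.** Put $s_u=\sum_{v\sim u}1/d_v$ and $r_u=(1+\sqrt{s_u})/d_u$. For $a=(u,v)$, let $p_a$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,K(r_u+r_v)\}$. Call $a$ *uncertain* if $p_a<1$.
2. **Blocks.** For each node $u$ and each $p<1$, split the arcs leaving $u$ with $p_a=p$ into *out-blocks* of $K/p$ arcs, plus at most one shorter block. Split the arcs entering $u$ into *in-blocks* in the same way. For such a block $S$, call $u$ its *center*, and put $p_S=p$ and $\mu_S=p|S|$.
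3. **Main sample.** Draw independent $\delta_a\sim\mathrm{Bernoulli}(p_a)$. Put $\hat w_a=\delta_a/p_a$ and $N_S=\sum_{a\in S}\delta_a$.
4. **Reserve.** Independently for each block with $\mu_S>\epsilon K$, draw a uniform subset of $\lceil\mu_S\rceil$ arcs. Put $\hat w'_{a,S}=|S|/\lceil\mu_S\rceil$ for these arcs. All other $\hat w'_{a,S}$ are zero.
5. **Repair.** With the convention $0/0=0$, put
$$t_S=\frac{(N_S-\mu_S-\epsilon K)_+}{N_S},\qquad t'_S=\frac{(\mu_S-\epsilon K-N_S)_+}{\mu_S}.$$
For an uncertain arc $a$ with out-block $S$ and in-block $S'$, put
$$w_a=(1-t_S)(1-t_{S'})\,\hat w_a+t'_S\,\hat w'_{a,S}+t'_{S'}\,\hat w'_{a,S'}.$$
All other arcs get $w_a=1$.
6. **Return** the Laplacian with edge weights $(w_{(u,v)}+w_{(v,u)})/2$.

**Theorem 3** (Proof in Appendix B.5)**.** *For every input graph and all $\epsilon,\alpha\in(0,1]$, Algorithm 1 is a one-shot degree-based sampler of cost at most $40nK$. Its weights are nonnegative and supported on the edges it reads, and*

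$$\mathbb E\,\sup_{x\ne0}\frac{|x^\top(L'-L)x|}{x^\top Lx+\alpha\,x^\top Dx}\le C\epsilon .$$

*Consequently, run with accuracy $\epsilon/(20C)$, it has cost $O(nK)$ and satisfies (1) with probability at least $0.9$ on every graph of gap at least $\alpha$.*

Theorems 2 and 3 match in $n$, $\epsilon$ and $\alpha$ simultaneously. The algorithm needs only two rounds of color refinement, so further rounds save at most a constant factor in the worst case.

### 3.4 What does this imply for GNNs?

Theorem 3 of the DSpar paper bounds the change in the layer $\mathrm{ReLU}((2I-\mathcal L)H\Theta)$, with a loss of $1/\alpha$. Put $\mathcal L'=D^{-1/2}L'D^{-1/2}$, using the original degrees. Consider the guarantee

$$\big\|\mathrm{ReLU}((2I-\mathcal L)H\Theta)-\mathrm{ReLU}((2I-\mathcal L')H\Theta)\big\|_F\le\epsilon\|H\Theta\|_F\quad\text{for all }H,\Theta. \tag{3}$$

**Corollary 4** (Proof in Appendix B.6)**.** *Let $n$ be sufficiently large and $n^{-1/5}\le\epsilon\le c$. The optimal worst-case cost of a one-shot degree-based sampler that achieves (3) with probability at least $2/3$ on every graph with at most $n$ nodes is $\Theta(n/\epsilon^2+n\sqrt{\log n}/\epsilon)$.*

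No gap assumption is needed here.

## 4 Related Works and Discussion

**Sparsification from global structure.** Linear-size sparsifiers exist (Batson et al., 2012) and can be computed in nearly linear time for fixed accuracy (Lee & Sun, 2017). Bansal et al. (2019) construct sparsifiers with additive error. Baumann & Zöcklein (2026) obtain $O(n\epsilon^{-2}\log^3n)$ edges from low-diameter decompositions. These methods use more than degree data, so Theorem 2 does not restrict them. Krishnagopal (2026) transfers spectral guarantees to multilayer embeddings.

**Sampling from local statistics.** Degree-based sampling of expanders goes back to Spielman & Teng (2011). Sun & Zanetti (2019) use it to preserve clusters, and Le (2017) samples by common-neighbor counts. These guarantees all carry at least a full factor $\log n$. Becchetti et al. (2020) extract bounded-degree expanders from dense regular ones, using several rounds and without approximating the Laplacian.

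**Ideas that we borrow.** Bandeira & van Handel (2016) bound the norm of a matrix with independent entries with a $\sqrt{\log n}$ term, and the block-diagonal example of Seginer (2000) shows that such a term can be necessary. Their bound controls one of our error terms. It does not control the sampled degrees or give relative error.

Reweighting high-degree nodes is used by Feige & Ofek (2005) and Le et al. (2017). Adjusting weights to known totals is the calibration method of Deville & Särndal (1992). Treating the first random-walk step separately follows the resistance estimates of von Luxburg et al. (2014). Our hard graphs use the edge switches of 2-lifts (Bilu & Linial, 2006), and Cai et al. (2023) also hide small cuts inside regular graphs.

### 4.1 Comparison to other degree-based samplers

The best earlier bound that we know for (1) from degree information is the $O(n\log n/(\alpha\epsilon^2))$ bound of Section 3.1. Theorem 3 replaces the per-node factor $\log n/(\alpha\epsilon^2)$ by its square root plus $\epsilon^{-2}$.

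For additive operator-norm error, Jin et al. (2024, Theorems 1.14 and 1.15) give $O(n\log n/\epsilon^2)$ samples, also for weighted graphs. They prove that $\Omega(n\log n)$ are needed when each sample is a random edge at a random node. Algorithm 1 avoids that barrier because it uses degree data and assigns reads to specified nodes.

### 4.2 Limitations

Theorem 2 concerns one round of selection, with an output that depends only on the degree data and the edges read. It does not cover adaptive samplers or informative node features. The parameter $\alpha$ is a promised lower bound on the gap. The cost counts sampled edges and excludes the linear-time computation of the scores. We have not optimized constants or run experiments, and we make no claim about test accuracy.

## 5 Conclusions and Future work

In the stated parameter range, one-shot degree-based sparsification of simple graphs costs $\Theta(nK)$ samples. DSpar's score is optimal within its template. Reaching the general optimum is possible with one more degree statistic and a repair of the weights. Future work includes (1) finding how the $\sqrt{\log n}$ factor changes with additional rounds of sampling, and (2) testing the repair step in GNN training.

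## References

Anonymous. DSpar: Embarrassingly simple strategy for efficient GNN training and inference via degree-based sparsification. Manuscript.

A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

N. Bansal, O. Svensson, and L. Trevisan. New notions and constructions of sparsification for graphs and hypergraphs. *FOCS*, 2019.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

Y. Baumann and G. Zöcklein. Parallel spectral graph sparsification via low diameter decompositions. arXiv:2607.25059, 2026.

L. Becchetti, A. Clementi, E. Natale, F. Pasquale, and L. Trevisan. Finding a bounded-degree expander inside a dense one. *SODA*, 2020.

Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

D. Cai, X. Chen, and P. Peng. Effective resistances in non-expander graphs. arXiv:2307.01218, 2023.

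J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *JASA*, 1992.

U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 2005.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS*, 2008.

Y. Jin, I. Karmarkar, C. Musco, A. Sidford, and A. V. Singh. Faster spectral density estimation and sparsification in the nuclear norm. arXiv:2406.07521, 2024.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

S. Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.

C. M. Le. Edge sampling using network local information. arXiv:1710.04772, 2017.

C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 2017.

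Y. T. Lee and H. Sun. An SDP-based algorithm for linear-sized spectral sparsification. *STOC*, 2017.

L. Lovász. Random walks on graphs: A survey. *Combinatorics, Paul Erdős is Eighty*, 1993.

U. von Luxburg, A. Radl, and M. Hein. Hitting and commute times in large random neighborhood graphs. *JMLR*, 2014.

Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 2000.

E. Slud. Distribution inequalities for the binomial law. *Ann. Probab.*, 1977.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

D. Spielman and S.-H. Teng. Spectral sparsification of graphs. *SIAM J. Comput.*, 2011.

H. Sun and L. Zanetti. Distributed graph clustering and sparsification. *ACM Trans. Parallel Comput.*, 2019.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

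# A Implementations

Both $d_u$ and $s_u$ are functions of $\chi_2(u)$. Hence each node can compute the probabilities at its ports from the degree data. It forms its blocks in list order, identifying each incident arc with the corresponding port.

A main-sample arc is read at its tail, and a reserve arc is read at the center of its block. A read returns the port at the other end, which identifies the arc's other block. Steps 3 and 4 can thus be drawn before anything is read, and Step 5 can be computed from the answers. The algorithm makes a constant number of passes over the adjacency lists and runs in $O(|E|)$ time.

# B Theory

## B.1 Tools

We use the following published results. All matrices are $n\times n$ with $n\ge2$.

- **(T1)** Suppose $X$ has independent centered entries bounded by $b$, and the variances in each row and each column sum to at most $\sigma^2$. Then $\mathbb E\|X\|\le C(\sigma+b\sqrt{\log n})$. This is Corollary 3.12 of Bandeira & van Handel (2016), after symmetrization and dilation.
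- **(T2)** Suppose $X_i$ are independent, centered and symmetric, with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$. Then $\mathbb E\|\sum_iX_i\|\le C(\sigma\sqrt{\log n}+b\log n)$ (Tropp, 2015, Theorem 6.1.1).
- **(T3)** For independent symmetric $W_i$ and $\theta>0$, we have $\mathbb E\lambda_{\max}(\sum_iW_i)\le\theta^{-1}\log\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{\theta W_i})$ (Tropp, 2015, Theorem 3.6.1).
- **(T4)** If $Y\sim\mathrm{Bin}(Q,\pi)$ with $\pi\le1/4$, and $k$ is an integer in $[Q\pi,Q]$, then $\Pr(Y\ge k)\ge1-\Phi\big((k-Q\pi)/\sqrt{Q\pi(1-\pi)}\big)$. Here $\Phi$ is the standard normal distribution function (Slud, 1977).
- **(T5)** Multinomial counts satisfy $\Pr(Y_i\le y\text{ for all }i)\le\prod_i\Pr(Y_i\le y)$ (Joag-Dev & Proschan, 1983).
- **(T6)** For every sufficiently large even $J$, there is a simple connected cubic graph on $J$ nodes whose Laplacian has second eigenvalue at least an absolute constant $c_0>0$ (Friedman, 2008).

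**Lemma 1.** *Let $W_i\succeq0$ be independent, and let $\Sigma_i\succeq0$ be fixed matrices with $\mathbb EW_i^j\preceq j!\,b^{j-1}\Sigma_i$ for all $j\ge1$. Then $\mathbb E\|\sum_iW_i\|\le2\|\sum_i\Sigma_i\|+2b\log n$.*

*Proof.* Take $\theta=1/(2b)$. Summing the exponential series gives $\mathbb Ee^{\theta W_i}\preceq I+2\theta\Sigma_i$. The logarithm is operator monotone, so $\log\mathbb Ee^{\theta W_i}\preceq2\theta\Sigma_i$. Now apply (T3). □

## B.2 The hard graphs

Let $40\le d\le\sqrt n$ and $1\le M\le d^2/200$ be integers, with $n$ large. Choose an even $J$ such that $n'=J(d+1)$ lies in $[n/4,n/2]$. Then $J\ge\sqrt n/5$. Let $\Gamma$ be a cubic graph on $J$ nodes from (T6), and properly color its edges with five colors.

Let $F$ be the graph on $\mathbb Z_{d+1}$ that joins points at cyclic distance at most $\lfloor d/8\rfloor$. It has degree at most $d/4$ and at least $d^2/10$ edges. Choose disjoint sets $F_1,\dots,F_5$ of $2M$ edges of $F$ each.

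Start with a clique on each *cluster* $U_i=\mathbb Z_{d+1}\times\{i\}$, for $i\in V(\Gamma)$. For each edge $ij$ of $\Gamma$, of color $k$, and each $\{a,b\}\in F_k$, define a *switch* with two states:

- *uncrossed*: it contains the edges $(a,i)(b,i)$ and $(a,j)(b,j)$;
- *crossed*: these two edges are replaced by $(a,i)(b,j)$ and $(b,i)(a,j)$.

Both states use the same four ports. Different switches involve different ports and different node pairs.

The $2M$ switches belonging to $ij$ form a *bundle*. In each bundle, fix $M$ switches to be crossed and call the other $M$ *free*. Let $\mathcal F(d,M)$ be the family obtained from all settings of the free switches.

**Lemma 2.** *Every graph in $\mathcal F(d,M)$ is simple, connected and $d$-regular, with gap at least $c_1M/d^2$ for an absolute constant $c_1>0$.*

*Proof.* Simplicity and regularity follow from the construction. Fix $x$ and put $\mathcal E=x^\top Lx$. Let $m_i$ be the mean of $x$ on $U_i$, let $\bar m$ be its overall mean, and put $\sigma_i=\sum_{v\in U_i}(x_v-m_i)^2$.

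Each cluster contains the complement of $F$. On vectors orthogonal to the constants, the Laplacian of that complement is at least $d+1-d/2\ge d/2$. Hence $\sum_i\sigma_i\le2\mathcal E/d$.

For $ij\in E(\Gamma)$, sum the inequality

$$(m_i-m_j)^2\le3\big[(m_i-x_u)^2+(x_u-x_v)^2+(x_v-m_j)^2\big]$$

over the $2M$ fixed edges $uv$ between $U_i$ and $U_j$. Each node lies on at most $d$ of these edges. Summing also over $ij$ gives

$$2M\sum_{ij\in E(\Gamma)}(m_i-m_j)^2\le3\mathcal E+9d\sum_i\sigma_i\le21\mathcal E .$$

By (T6), $\sum_i(m_i-\bar m)^2\le21\mathcal E/(2c_0M)$. Therefore

$$d\sum_v(x_v-\bar m)^2=d\sum_i\sigma_i+d(d+1)\sum_i(m_i-\bar m)^2\le C\frac{d^2}{M}\,\mathcal E.$$

This proves both connectivity and the gap bound. □

## B.3 Proof of Theorem 1

Proof Sketch: We attach many stars to a regular expander. The edges that attach them have the same endpoint degrees as the expander's edges, so they are drawn too rarely.

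*Proof.* Put $M=2\lceil\log n/\epsilon^2\rceil$ and $d=\lfloor c_2M/\alpha\rfloor$, where $c_2\le1/4$ is a small constant. For small $\alpha_0$ we have $2M\le d\le\sqrt n$. Take any $G_0\in\mathcal F(d,\lfloor d^2/200\rfloor)$. It has $n'$ nodes and gap at least an absolute constant.

A maximal matching of $G_0$ has at least $n'/4$ edges. From it, select $J'=\lfloor n'/d\rfloor\ge\sqrt n/5$ disjoint groups of $M/2$ edges. For each group, delete its edges, join their $M$ endpoints to a new node $z$, and attach $d-M$ new leaves to $z$. The resulting graph $G$ has at most $2n'\le n$ nodes, and every non-leaf has degree $d$.

*The gap.* Let $\mathcal E=x^\top L_Gx$, and let $\bar m$ be the mean of $x$ on $V(G_0)$. Each deleted edge was replaced by a path of length two, so the energy of $x$ in $G_0$ is at most $2\mathcal E$. Thus $d\sum_{v\in V(G_0)}(x_v-\bar m)^2\le C\mathcal E$.

Average $(x_z-\bar m)^2\le2(x_z-x_v)^2+2(x_v-\bar m)^2$ over the $M$ non-leaf neighbors $v$ of $z$. This gives $\sum_z(x_z-\bar m)^2\le C\mathcal E/M$. The sum of $(x_v-\bar m)^2$ over the leaves is at most $2\mathcal E+2d\sum_z(x_z-\bar m)^2$. Altogether,

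$$\sum_vd_v(x_v-\bar m)^2\le C(d/M)\,\mathcal E.$$

So the gap is at least $\alpha$ when $c_2$ is small enough.

*The sample.* At least $n'd/2$ edges have endpoint degrees $(d,d)$. Their common probability is therefore $p\le2/(n'd)$. Let $Y_z$ count the draws among the $M$ edges that leave the star at $z$. Then $Y_z\sim\mathrm{Bin}(Q,Mp)$, with $Mp\le1/4$ and mean $\lambda=QMp$. Applying (1) to the indicator of this star requires $|Y_z-\lambda|\le\epsilon\lambda$.

If $\lambda<1/2$, no integer satisfies this requirement. Otherwise, apply (T4) with $k=\lfloor(1+\epsilon)\lambda\rfloor+1\le4\lambda\le Q$ to get

$$\Pr(Y_z>(1+\epsilon)\lambda)\ge1-\Phi(2\epsilon\sqrt\lambda+2).$$

If $Q\le c_3n'd$, then $\epsilon^2\lambda\le8c_3\log n$. For small $c_3$ and large $n$, the last probability is at least $n^{-1/4}$. By (T5), (1) holds with probability at most $(1-n^{-1/4})^{J'}=o(1)$. Finally, $n'd\ge cn\log n/(\alpha\epsilon^2)$. □

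## B.4 Proof of Theorem 2

Proof Sketch: Degree data reveal nothing about the switches. Unread switches cause operator-norm error, which gives the first term of $K$. A single biased bundle is hard to locate, which gives the second.

*Proof.* Draw a graph from $\mathcal F(d,M)$, with a distribution specified below. Independently, relabel its nodes uniformly at random and permute each adjacency list uniformly at random.

All these inputs have the same degree data. The selected set of ports is therefore independent of the switch states and of the relabeling, and the cost $Q$ is the same on all of them. Each port of the construction is selected with probability $Q/(n'd)$. Call a switch *touched* if one of its four ports is selected. Then

$$\Pr(\text{a given switch is touched})\le\frac{4Q}{n'd}. \tag{4}$$

Let $\mathcal O$ consist of the sampler's randomness, the relabeling, and the states of the touched switches. The output $L'$ is a function of $\mathcal O$.

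**The term $n/\epsilon^2$.** Put $d=\lfloor10^{-4}\epsilon^{-2}\rfloor$ and $M=\lfloor d^2/200\rfloor$. For small $\epsilon_0$ and $\alpha_0$, Lemma 2 applies and gives gap at least $\alpha$. Set the free switches by independent fair coins. Their number is $W=3JM/2\ge n'd/200$.

Let $L_1,L_2$ be conditionally independent copies of $L$ given $\mathcal O$. By Jensen's inequality, the same output satisfies (2) for both with probability at least $4/9$. On this event, $\|L'-L_i\|\le3\epsilon d$ for both $i$, so

$$\|L_1-L_2\|_F^2\le36\,\epsilon^2d^2n'\le0.0036\,n'd. \tag{5}$$

Suppose that $Q\le n'd/100$. By (4) and Markov's inequality, at least $W/2$ free switches are untouched with probability at least $0.92$. The two copies differ on each untouched free switch independently with probability $1/2$. So, for large $n$, they differ on at least $W/8$ switches with probability at least $0.9$.

Each such switch changes eight matrix entries by $\pm1$. Hence $\|L_1-L_2\|_F^2\ge W\ge0.005\,n'd$. Since $0.9+4/9>1$, this contradicts (5). Thus $Q>n'd/100\ge cn/\epsilon^2$.

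**The term $(n/\epsilon)\sqrt{\log n/\alpha}$.** Put $M=\lceil\log n/\epsilon^2\rceil$ and $d=\lfloor c_4\sqrt{M/\alpha}\rfloor$, where $c_4^2=\min\{c_1,1/2\}$. Then $d\le K\le\sqrt n$, and $M\le d^2/200$ for small $\alpha_0$. By Lemma 2, the gap is at least $\alpha$.

Choose one bundle $B$ uniformly at random. Cross its free switches independently with probability $1/2+20\epsilon$, and all other free switches independently with probability $1/2$. We assume $\epsilon_0\le1/40$.

By Hoeffding's inequality, the number of crossed switches in a bundle is within $\epsilon M$ of its mean, except with probability $2n^{-2}$. Suppose that this holds for all bundles, and let $x$ be the indicator of a cluster. Then $x^\top Lx$ is the size of the cluster's boundary, and

- $x^\top Lx\ge(9+34\epsilon)M$ for the two clusters joined by $B$;
- $x^\top Lx\le(9+6\epsilon)M$ for every other cluster.

We always have $x^\top Lx\le12M$ and $\alpha x^\top Dx=\alpha d(d+1)\le M$. So (2) allows error at most $13\epsilon M$. Comparing $x^\top L'x$ with $(9+20\epsilon)M$ for each cluster therefore identifies $B$.

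It follows that $B$ can be recovered from $\mathcal O$ with probability at least $0.6$. Fano's inequality gives, for large $n$,

$$I(B;\mathcal O)\ge0.6\log(3J/2)-\log2\ge\tfrac14\log n .$$

Let $P_b$ be the law of $\mathcal O$ given $B=b$. Let $P_0$ be its law when all free switches are fair. The touched set is independent of the states, and

$$\mathrm{KL}\big(\mathrm{Bernoulli}(\tfrac12+20\epsilon)\,\|\,\mathrm{Bernoulli}(\tfrac12)\big)\le1600\epsilon^2.$$

The chain rule and (4) now give

$$I(B;\mathcal O)\le\max_b\mathrm{KL}(P_b\|P_0)\le1600\,\epsilon^2M\cdot\frac{4Q}{n'd}\le12800\,\frac{Q}{n'd}\log n .$$

Hence $Q\ge cn'd\ge c'(n/\epsilon)\sqrt{\log n/\alpha}$. The larger of the two lower bounds is at least a constant times $nK$. □

## B.5 Proof of Theorem 3

Proof Sketch: We split a vector into its neighborhood average $g$ and a remainder $f$. The scores make each uncertain arc contribute very little to the energy of $g$. For $f$, the only terms that would cost a full $\log n$ are the errors in the sampled degrees. The repair removes those terms, and one matrix inequality bounds all its side effects.

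*Proof.* Put $\rho=1/(\alpha K^2)$. The definition of $K$ and the bound $\alpha\le1$ give

$$1\le\epsilon^2K,\qquad\rho\log n\le\epsilon^2,\qquad1/K\le K\rho. \tag{6}$$

**Step 1: cost and block sizes.** We have $\sum_us_u=n$, so Cauchy–Schwarz gives $\sum_ud_ur_u\le2n$. Thus $\sum_ap_a\le2K\sum_{(u,v)}(r_u+r_v)\le8nK$.

A reserve is drawn only when $\mu_S>\epsilon K\ge1$, so its size is at most $2\mu_S$. Every uncertain arc lies in two blocks. Hence the reserves contain at most $32nK$ arcs, and the cost is at most $40nK$. The weights are nonnegative because $0\le t_S\le1$ and $t'_S\ge0$.

An uncertain arc $a=(u,v)$ satisfies

$$p_a\ge K(r_u+r_v),\qquad1/p_a\le\min\{d_u,d_v\}/K. \tag{7}$$

The full out-blocks at $u$ contain at most $d_u$ arcs in total. The shorter ones have distinct dyadic values of $K/p_S$, each at most $d_u$. The same holds for in-blocks. Therefore

$$\sum_{S\text{ centered at }u}K/p_S\le6d_u. \tag{8}$$

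**Step 2: splitting the vector.** Normalize $x$ by $x^\top(L+\alpha D)x=1$. Put $g=D^{-1}Ax$ and $f=x-g=D^{-1}Lx$. For $a=(u,v)$, write $\nabla_ag=g_u-g_v$. The eigenvalues of $\mathcal L$ lie in $[0,2]$, so

$$\sum_ud_uf_u^2\le2x^\top Lx\le2,\qquad\sum_a(\nabla_ag)^2=2g^\top Lg\le2x^\top Lx\le2. \tag{9}$$

By Cauchy–Schwarz,

$$|g_u|=\frac1{d_u}\Big|\sum_{v\sim u}x_v\Big|\le\frac{\sqrt{s_u}}{d_u}(x^\top Dx)^{1/2}\le\frac{r_u}{\sqrt\alpha}.$$

Let $z=(L+\alpha D)^{1/2}x$, which ranges over the unit sphere. Define the fixed vectors $y_a$ by $\langle y_a,z\rangle=\nabla_ag$. From now on, sums over arcs include only uncertain arcs. By (7), (9) and the last display,

$$\sum_ay_ay_a^\top\preceq2I,\qquad\|y_a\|^2\le\rho\,p_a^2. \tag{10}$$

Write $f_S$ for the value of $f$ at the center of $S$. For $a\in S$, write $f_{a,S}$ for its value at the other end of $a$, and put $h_{a,S}=|f_{a,S}|+|\nabla_ag|$. By (8) and (9),

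$$\sum_Sf_S^2/p_S\le12/K. \tag{11}$$

**Step 3: a deterministic error bound.** Put $\xi_a=\hat w_a-1$ and $\kappa_{a,S}=t_S\hat w_a+t'_S\hat w'_{a,S}$. Let $S,S'$ be the two blocks containing $a$, in either order. The formula for $w_a$ gives

$$|w_a-\hat w_a|\le\kappa_{a,S}+\kappa_{a,S'},\qquad\big|w_a-(1-t_S)\hat w_a-t'_S\hat w'_{a,S}\big|\le\kappa_{a,S'}. \tag{12}$$

If $t'_S>0$, then $S$ has a reserve, of total weight $|S|=\mu_S/p_S$. Hence, for every block,

$$\sum_{a\in S}\big[(1-t_S)\hat w_a+t'_S\hat w'_{a,S}\big]=\frac{N_S-t_SN_S+t'_S\mu_S}{p_S}.$$

The numerator is $N_S$ clipped to the interval $[\mu_S-\epsilon K,\mu_S+\epsilon K]$. So the sum differs from $|S|$ by at most $\epsilon K/p_S$. Together with (11) and the second inequality in (12), this yields

$$\Big|\sum_{a=(u,v)}(w_a-1)(f_u^2+f_v^2)\Big|\le12\epsilon+\sum_S\sum_{a\in S}\kappa_{a,S}f_{a,S}^2 .$$

Next, expand $(x_u-x_v)^2=f_u^2+f_v^2+\beta_a$, where

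$$\beta_a=-2f_uf_v+2(f_u-f_v)\nabla_ag+(\nabla_ag)^2 .$$

For either block $S$ containing $a$, we have $f_{a,S}^2+|\beta_a|\le2|f_S|h_{a,S}+h_{a,S}^2$. Also, $2x^\top(L'-L)x=\sum_{a=(u,v)}(w_a-1)(x_u-x_v)^2$. The first inequality in (12) now gives

$$2|x^\top(L'-L)x|\le12\epsilon+\underbrace{\sum_S\sum_{a\in S}\kappa_{a,S}\big(2|f_S|h_{a,S}+h_{a,S}^2\big)}_{\text{repair term}}+\underbrace{\Big|\sum_a\xi_a\beta_a\Big|}_{\text{noise term}}. \tag{13}$$

It remains to show that the supremum over $x$ of each marked term has expectation $O(\epsilon)$.

**Step 4: the repair term.** Define

$$Z_S=\frac{|N_S-\mu_S|}{\sqrt{\max\{N_S,\mu_S\}}},\qquad m_{a,S}=\hat w_a+\hat w'_{a,S},\qquad\Lambda=\sup_x\sum_SZ_S^2\sum_{a\in S}m_{a,S}h_{a,S}^2 .$$

We first prove that

$$\mathbb E\Lambda\le C\epsilon^2K. \tag{14}$$

The binomial Chernoff bounds give $\Pr(Z_S\ge\tau)\le2e^{-\tau^2/2}$. For the upper tail, use $\Pr(N_S-\mu_S\ge q)\le e^{-q^2/(2(\mu_S+q))}$ with $q^2=\tau^2(\mu_S+q)$.

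Setting one $\delta_a$ to $1$ increases $Z_S$ by at most $1$. The reserve is independent of $Z_S$, and $\mathbb E\hat w'_{a,S}\le1$. Therefore, for all $j\ge1$,

$$\mathbb E[Z_S^{2j}m_{a,S}]\le\mathbb E(Z_S+1)^{2j}+\mathbb EZ_S^{2j}\le C^jj!\,. \tag{15}$$

Consider the following two matrices, where $v(a)$ is the end of $a$ other than the center of $S$:

$$Y_S=\sum_{a\in S}m_{a,S}\,y_ay_a^\top,\qquad\tilde Y_S=\sum_{a\in S}m_{a,S}\,\frac{e_{v(a)}e_{v(a)}^\top}{d_{v(a)}}.$$

We have $m_{a,S}\le2/p_S$ and $|S|\le K/p_S$. So (10) gives $\|Y_S\|\le2K\rho$. The nodes $v(a)$ are distinct within a block because the graph is simple. So (7) and (6) give $\|\tilde Y_S\|\le2/K\le2K\rho$.

It follows that $(Z_S^2Y_S)^j\preceq(2K\rho)^{j-1}Z_S^{2j}Y_S$. By (15),

$$\mathbb E(Z_S^2Y_S)^j\preceq j!\,(2CK\rho)^{j-1}\cdot C\sum_{a\in S}y_ay_a^\top .$$

The same bound holds for $\tilde Y_S$, with $e_{v(a)}/\sqrt{d_{v(a)}}$ in place of $y_a$. Summed over all out-blocks, the outer products of these vectors are at most $I$.

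Distinct out-blocks are independent. By Lemma 1, (10) and (6), the sums of $Z_S^2Y_S$ and of $Z_S^2\tilde Y_S$ over out-blocks both have expected norm at most

$$C(1+K\rho\log n)\le C'\epsilon^2K.$$

The same argument applies to in-blocks. Since $h_{a,S}^2\le2f_{a,S}^2+2\langle y_a,z\rangle^2$ and $\|D^{1/2}f\|^2\le2$, this proves (14).

At most one of $t_S,t'_S$ is nonzero, and only when $|N_S-\mu_S|>\epsilon K$. Their definitions imply

$$t_S,\,t'_S\le\frac{Z_S^2}{\epsilon K},\qquad t_S\sqrt{N_S}\le Z_S,\qquad t'_S\sqrt{\mu_S}\le Z_S .$$

The first inequality gives $\sum_S\sum_{a\in S}\kappa_{a,S}h_{a,S}^2\le\Lambda/(\epsilon K)$.

The main sample in $S$ has total weight $N_S/p_S$, and a reserve has total weight $\mu_S/p_S$. The other two inequalities and Cauchy–Schwarz therefore give

$$\sum_{a\in S}\kappa_{a,S}h_{a,S}\le\frac{Z_S}{\sqrt{p_S}}\Big(\sum_{a\in S}m_{a,S}h_{a,S}^2\Big)^{1/2}.$$

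Apply Cauchy–Schwarz again, over blocks, and use (11). The repair term is at most

$$2\sqrt{12\Lambda/K}+\Lambda/(\epsilon K)$$

for every $x$. By (14), this has expectation $O(\epsilon)$.

**Step 5: the noise term.** The variables $\xi_a$ are independent and centered, with $|\xi_a|\le1/p_a$ and $\mathbb E\xi_a^2\le1/p_a$. We treat the three parts of $\beta_a$ separately.

*(i) The part $f_uf_v$.* Let $\Xi_{uv}=\xi_{(u,v)}/\sqrt{d_ud_v}$ on uncertain arcs, and let all other entries be zero. By (9), $|\sum_a\xi_af_uf_v|\le2\|\Xi\|$. By (7), each entry is at most $1/K$ in absolute value, and the variances in each row and column sum to at most $1/K$. Hence (T1) gives

$$\mathbb E\|\Xi\|\le C\big(K^{-1/2}+\sqrt{\log n}/K\big)=O(\epsilon).$$

*(ii) The part $(\nabla_ag)^2$.* This contributes at most $\|\sum_a\xi_ay_ay_a^\top\|$. By (10), each summand has norm at most $\rho$, and the variance parameter is at most $2\rho$. Thus (T2) gives

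$$\mathbb E\Big\|\sum_a\xi_ay_ay_a^\top\Big\|\le C\big(\sqrt{\rho\log n}+\rho\log n\big)=O(\epsilon). \tag{16}$$

*(iii) The part $(f_u-f_v)\nabla_ag$.* Group the terms containing $f_u$ by out-block. Let $X$ be the matrix with one row $\sqrt{p_S}\sum_{a\in S}\xi_ay_a^\top$ for each out-block $S$. By (11),

$$\Big|\sum_{a=(u,v)}\xi_af_u\nabla_ag\Big|\le\sqrt{12/K}\,\|X\| .$$

Let $\tilde X$ be obtained from $X$ by replacing each $\xi_a$ with $\gamma_a\hat w_a$, where the $\gamma_a$ are fresh independent standard Gaussians. Gaussian symmetrization gives $\mathbb E\|X\|\le\sqrt{2\pi}\,\mathbb E\|\tilde X\|$.

Condition on the main sample. The rows $\tilde X_S$, viewed as column vectors, are then independent centered Gaussians. Since $p_S\hat w_a^2=\hat w_a$, their covariances satisfy

$$\Sigma_S=\sum_{a\in S}\hat w_ay_ay_a^\top,\qquad\operatorname{tr}\Sigma_S\le K\rho .$$

A centered Gaussian vector $V$ with covariance $\Sigma$ satisfies $\mathbb E\|V\|^{2j}\le(2j-1)!!\,(\operatorname{tr}\Sigma)^j$, by Minkowski's inequality. Hölder's inequality then gives, for every vector $q$,

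$$\mathbb E\big[\langle q,V\rangle^2\|V\|^{2j-2}\big]\le(2j-1)!!\,(q^\top\Sigma q)(\operatorname{tr}\Sigma)^{j-1}.$$

Since $(2j-1)!!\le2^jj!$, Lemma 1 applies conditionally to $W_S=\tilde X_S\tilde X_S^\top$, with $b=2K\rho$ and the matrices $2\Sigma_S$. Averaging over the main sample, and using (10), (16) and (6), we obtain

$$\mathbb E\|\tilde X\|^2\le4\,\mathbb E\Big\|\sum_a\hat w_ay_ay_a^\top\Big\|+4K\rho\log n\le C\epsilon^2K .$$

So the terms containing $f_u$ contribute $O(\epsilon)$ in expectation, uniformly in $x$. Grouping by in-block gives the same bound for the terms containing $f_v$.

Substituting Steps 4 and 5 into (13) proves the expectation bound. With accuracy $\epsilon/(20C)$, Markov's inequality gives (2) with error $\epsilon/2$ with probability at least $0.9$. As noted in Section 2, this implies (1) when the gap is at least $\alpha$. □

## B.6 Proof of Corollary 4

*Proof.* For the upper bound, apply Theorem 3 with $\alpha=1$ and accuracy a small constant times $\epsilon$. Since $L\preceq2D$, we get $\|\mathcal L'-\mathcal L\|\le\epsilon$ with probability at least $0.9$. ReLU is $1$-Lipschitz, so (3) follows.

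For the lower bound, take $H\Theta=[z,-z]$ in (3) and use $b=\mathrm{ReLU}(b)-\mathrm{ReLU}(-b)$. This gives $\|(\mathcal L'-\mathcal L)z\|^2\le4\epsilon^2\|z\|^2$ for every $z$. Hence (2) holds with parameters $2\epsilon/\alpha_0$ and $\alpha_0$. For $n^{-1/5}\le\epsilon\le\epsilon_0\alpha_0/2$ and large $n$, these parameters satisfy the assumptions of Theorem 2, which gives the claimed bound. □
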